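# Sharp Complexity Exponents for Convex Quadratic Programs on Measure Spaces with Hölder Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many function values are needed to solve a convex quadratic program over the nonnegative measures on a cube of fixed dimension. Minimizing the energy of a positive semi-definite $C^r$ kernel over the probability measures on $[0,1]^d$ to accuracy $\varepsilon$ takes $\varepsilon^{-\alpha}$ values. For deterministic algorithms $\alpha=\frac{d(2r+d)}{r(r+d)}$, and for randomized algorithms $\alpha=\max\{\frac dr,\frac{2d(2r+d)}{r(2r+3d)}\}$. We also treat programs with a continuum of linear constraints, Hölder data, and a saddle point of bounded mass. The exponent for finding an approximate primal-dual pair is then the larger of $\alpha$ and an explicit exponent of the linear data. The lower bounds hold for all adaptive algorithms that use function values.

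**AMS subject classifications:** 90C20, 90C48, 90C60, 65Y20

**Key words:** Quadratic programming on measure spaces, Minimal energy, Cutting planes, Information-based complexity, Randomized algorithms

## 1. Introduction

Put $X=[0,1]^d$ and $Y=[0,1]^{d'}$, where $d\ge1$ and $d'\ge0$, and write $M^+(X)$ and $M^+(Y)$ for the cones of finite nonnegative Borel measures. The data are continuous functions $h$ on $X$, $g$ on $Y$ and $\phi$ on $X\times Y$, and a continuous symmetric positive semi-definite kernel $f$ on $X\times X$. The energy of a measure is $E(\mu)=\iint f\,d\mu\,d\mu$. Wu [20] studied the following program.

**CQP**

$$
\begin{aligned}
&\text{Minimize}\quad F(\mu)=\tfrac12E(\mu)+\int_X h\,d\mu\\
&\text{Subject to}\quad \int_X\phi(s,y)\,d\mu(s)\ge g(y)\ \ (y\in Y),\qquad \mu\in M^+(X).
\end{aligned}
$$

Its optimal value is denoted by $V$, and its Lagrangian is

$$L(\mu,\nu)=F(\mu)+\int_Y\Big(g(y)-\int_X\phi(s,y)\,d\mu(s)\Big)d\nu(y).$$

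For $f=0$ this is the general capacity problem [14]. For $h=0$ and $\phi=g=1$ it reduces to the classical energy problem.

**EP**

$$\text{Minimize } E(\mu)\text{ over the probability measures on }X.$$

Wu identified the global search for a violated dual constraint as a main expense in solving CQP, and designed a cutting plane method to reduce it. Later work connects CQP with potential theory [13], gives $O(1/k)$ rates for exchange and conditional gradient methods [8, 18], and gives linear rates for nondegenerate sparse solutions [16]. These rates count iterations, each of which contains a search over $X$. We ask for the total number of function values that the best possible method needs, searches included.

Fix $r,r'>0$ and $M\ge1$. The norm of $C^r$ is the maximum of the supremum norms of the derivatives of order at most $\lceil r\rceil-1$ and the Hölder seminorms, with exponent $r-\lceil r\rceil+1$, of the highest of these derivatives.

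**Condition H.** The kernel $f$ has $C^r$ norm at most 1. The functions $\phi,g,h$ have $C^{r'}$ norms at most 1. The Lagrangian has a saddle point $(\mu^*,\nu^*)$ on $M^+(X)\times M^+(Y)$ with both masses at most $M$.

Call a nonnegative measure *admissible* if its mass is at most $K=M+1$. An *$\varepsilon$-solution* of CQP is a pair of finitely supported admissible measures with

$$\operatorname{gap}(\mu,\nu):=\sup_{\mu',\nu'\text{ admissible}}\big(L(\mu,\nu')-L(\mu',\nu)\big)\le\varepsilon .$$

Let $v\ge0$ be the largest constraint violation of such a $\mu$. Then $F(\mu)+Kv\le L(\mu^*,\nu)+\varepsilon\le V+\varepsilon$, while $V\le L(\mu,\nu^*)\le F(\mu)+Mv$. Both $V$ and $L(\mu,\nu)$ lie between $\inf_{\mu'}L(\mu',\nu)$ and $\sup_{\nu'}L(\mu,\nu')$. Hence

$$v\le\varepsilon,\qquad F(\mu)\le V+\varepsilon,\qquad |L(\mu,\nu)-V|\le\varepsilon. \tag{1}$$

An algorithm evaluates the data at adaptively chosen points, and its cost is the largest number of evaluations it makes. A randomized algorithm must succeed with probability at least $2/3$ on every instance. A task *has exponent* $\kappa$ if, as $\varepsilon\to0$, its least possible cost equals $\varepsilon^{-\kappa}$ up to powers of $\log(1/\varepsilon)$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,d',r,r',M$. Define

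$$\alpha_{\rm det}=\frac{d(2r+d)}{r(r+d)}=\frac dr+\frac d{r+d},\qquad 
\alpha_{\rm ran}=\max\Big\{\frac dr,\ \frac{2d(2r+d)}{r(2r+3d)}\Big\}.$$

**THEOREM 1.1.** *Consider EP for symmetric positive semi-definite $f$ in the unit ball of $C^r(X\times X)$. Finding a probability measure whose energy is within $\varepsilon$ of the minimum has exponent $\alpha_{\rm det}$ for deterministic algorithms and $\alpha_{\rm ran}$ for randomized algorithms. Computing the minimal energy to within $\varepsilon$ has the same exponents.*

For the linear data put $D=\max(d,d')$ and

$$\beta_{\rm det}=\frac{d+d'}{r'},\qquad \beta_{\rm ran}=\max\Big\{\frac D{r'},\ \frac{2(d+d')}{2r'+\min(d,d')}\Big\}.$$

**THEOREM 1.2.** *Under Condition H, finding an $\varepsilon$-solution of CQP has exponent $\max(\alpha_{\rm det},\beta_{\rm det})$ for deterministic algorithms and $\max(\alpha_{\rm ran},\beta_{\rm ran})$ for randomized algorithms.*

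For comparison, tabulating $f$ gives the exponent $2d/r$, and $O(1/\varepsilon)$ conditional gradient steps give $1+d/r$. Both exceed $\alpha_{\rm det}$, which in turn exceeds $\alpha_{\rm ran}$. For Lipschitz kernels on an interval, these standard methods give 2, whereas the true exponents are $3/2$ and $6/5$.

A single global maximization of a $C^r$ function on $X$ has exponent $d/r$, with or without randomization [15]. Thus a randomized algorithm can solve EP for the price of one global search, up to logarithms, exactly when $r\le d/2$. A deterministic algorithm never can.

The closest earlier results are the sublinear algorithms for finite games and quadratic problems [6, 11], the kernel query bounds for regression and clustering [10], and the multilevel Monte Carlo theory of parametric integration [12]. Our treatment of the linear data adapts ideas from [9, 11, 12], and $\beta_{\rm ran}$ is the exponent of parametric integration. The contribution of this paper lies in the quadratic term, whose exponents are, to our knowledge, new. Treating $f$ like an arbitrary smooth kernel would give the randomized exponent $4d/(2r+d)$ for $r>d/2$, which exceeds $\alpha_{\rm ran}$. The improvement comes from Lemma 3.1, where semi-definiteness bounds the total squared sampling error independently of the number of samples.

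Sections 2 and 3 present the two algorithms. Section 4 gives the lower bounds and completes the proofs of both theorems.

## 2. A deterministic algorithm for CQP

We first describe a discretization used by both algorithms. At level $\ell\ge0$, partition $X$ into cubes of side $2^{-\ell}$. On each cube use tensor Lagrange interpolation at equally spaced nodes, of degree $\lceil\max(r,r')\rceil$ in each variable. The interpolant of a function $u$ has the form $u_\ell(s)=\int u\,d\lambda_{\ell,s}$. The signed measure $\lambda_{\ell,s}$ has bounded total variation and is carried by the $O(1)$ nodes of the cube containing $s$.

Let $X_\ell$ be the set of nodes of levels at most $\ell$, so that $|X_\ell|\lesssim2^{\ell d}$. Do the same on $Y$. Define $f_\ell$ and $\phi_\ell$ by interpolating in both arguments. All objects of level $-1$ are zero.

Write $f(s,t)=\langle\Psi(s),\Psi(t)\rangle$ in a Hilbert space, and put $\Psi_\ell(s)=\int\Psi\,d\lambda_{\ell,s}$. Then $f_\ell(s,t)=\langle\Psi_\ell(s),\Psi_\ell(t)\rangle$. Taylor's theorem gives

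$$|f-f_\ell|\lesssim2^{-\ell r},\qquad \|\Psi(s)-\Psi_\ell(s)\|^2\lesssim2^{-\ell r}, \tag{2}$$

and errors $O(2^{-\ell r'})$ for $\phi,g,h$. For the second estimate in (2), note that its left side is the integral of $f$ against $(\delta_s-\lambda_{\ell,s})^{\otimes2}$, and this measure annihilates the Taylor polynomial of $f$ at $(s,s)$.

Let $\delta>0$ be small, and let $J,J'$ be the least integers with $2^{-Jr}\le\delta$ and $2^{-J'r'}\le\delta$. Take grids $\hat X,\hat Y$ of mesh comparable to $\delta^{1/\min(1,r,r')}$. We do not tabulate the data on these grids. Let $\hat L$ be the Lagrangian formed from $f_J,\phi_{J'},g_{J'},h_{J'}$, restricted to admissible measures on the grids, and let $\widehat{\operatorname{gap}}$ be its gap. Moving measures to the nearest grid points changes $L$ by $O(\delta)$, as does replacing $L$ by $\hat L$. Therefore

$$\operatorname{gap}(\mu,\nu)\le\widehat{\operatorname{gap}}(\mu,\nu)+O(\delta). \tag{3}$$

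A *cut of level $\ell$* at $x\in X_\ell$ is the evaluation of $f(x,\cdot)$ on $X_\ell$. Let $P_S$ be the orthogonal projector onto the span of $\Psi(S)$. Once such cuts have been made at all points of $S\subset X_\ell$, we know the Nyström model

$$\langle P_S\Psi(x),\Psi(x')\rangle=f(x,S)f(S,S)^{+}f(S,x')\qquad(x,x'\in X_\ell), \tag{4}$$

where $+$ denotes the pseudoinverse.

The next lemma selects the cuts. It combines Maurey's sampling argument [17] with merge-and-reduce [4, 19].

**LEMMA 2.1.** *Let $b_1,\dots,b_n$, $n\ge2$, be vectors of norm at most $B$ whose inner products can be queried. Given $c\in\mathbb R^n$ and an integer $q\ge1$, a deterministic procedure with $O(nq)$ queries finds at most $4q$ of the vectors whose span is within distance $B\|c\|_1q^{-1/2}\log_2n$ of $\sum c_ib_i$.*

*Proof.* Suppose the support of $c$ has size $p>4q$. Split it into $\lceil p/(4q)\rceil$ blocks of size at most $4q$, and query the Gram matrix of each block.

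For a block with coefficients $c'$, draw $q$ independent indices with probabilities $|c_i'|/\|c'\|_1$ and average the vectors $\|c'\|_1\operatorname{sign}(c_i')b_i$. This approximates $\sum c_i'b_i$ with mean square error at most $B^2\|c'\|_1^2/q$. The Gram matrix lets us choose deterministically an outcome that is at least this good.

Make this replacement in every block. The vector moves by at most $B\|c\|_1q^{-1/2}$, the norm $\|c\|_1$ does not increase, and the new support has size at most $p/4+q\le p/2$. The round uses at most $4pq$ queries. At most $\log_2n$ rounds are needed. □

Let $m\le J$ be the least integer with $2^{-m(r+d)}\le\delta$, and put

$$T=2^{md}\asymp\delta^{-d/(r+d)},\qquad n=|X_J|\asymp\delta^{-d/r},\qquad b(x)=\Psi(x)-P_{X_m}\Psi(x).$$

For an admissible $\mu$ on $\hat X$, regard $c(\mu)=\int\lambda_{J,s}\,d\mu(s)$ as a vector indexed by $X_J$, and set $z(\mu)=\sum_xc_x(\mu)b(x)$. By (2) there is a number $\sigma$ such that, for all these $\mu$,

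$$\|c(\mu)\|_1\max_x\|b(x)\|\le\sigma,\qquad \sigma^2\lesssim2^{-mr}\le\delta T .$$

By orthogonality,

$$\hat L(\mu,\nu)=L_0(\mu,\nu)+\tfrac12\|z(\mu)\|^2,$$

where $L_0$ is convex in $\mu$ and affine in $\nu$. Its quadratic part is given by (4) with $S=X_m$.

A *dyadic block* is a set $\{k-2^i+1,\dots,k\}\subset\{1,\dots,T\}$ with $2^i\mid k$. In the following algorithm all cuts have level $J$.

**Algorithm 1:**

*Step 1.* Tabulate $\phi,g,h$ at the nodes of level $J'$. Make cuts at all points of $X_m$. Set $S=\emptyset$, $Z_0=0$, $P_0=0$ and $k=1$.

*Step 2.* Put $u_k=P_{k-1}Z_{k-1}/k$. Find a saddle point $(\mu_k,\nu_k)$ of $L_0(\mu,\nu)+\langle u_k,z(\mu)\rangle$ among admissible measures on the grids. Put $z_k=z(\mu_k)$ and $Z_k=Z_{k-1}+z_k$.

*Step 3.* For each dyadic block $I$ ending at $k$, apply Lemma 2.1 with $q=|I|$ to $z_I=\sum_{i\in I}z_i$. Make cuts at the selected nodes and add them to $S$. Let $P_k$ be the projector onto the span of $b(S)$.

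*Step 4.* If $k<T$, increase $k$ and go to Step 2. Otherwise output the averages $\bar\mu,\bar\nu$ of the iterates.

After Step 1 the function $L_0$ is known, and each product $\langle b(x),b(x')\rangle$ costs one evaluation of $f$. The cuts at $S$ determine $\langle u_k,z(\cdot)\rangle$, so Step 2 needs no evaluations.

**THEOREM 2.2.** *Under Condition H, Algorithm 1 uses $O(\delta^{-\alpha_{\rm det}}\log(1/\delta))$ values of $f$ and $O(\delta^{-\beta_{\rm det}})$ values of the other data. Its output has gap $O(\delta\log^5(1/\delta))$, and the same evaluations determine $V$ to this accuracy.*

*Proof.* Put $\Lambda=1+\log_2T$. A block $I$ costs $O(n|I|)$ evaluations, and the sizes of all blocks sum to $T\Lambda$. This gives the stated cost.

Put $\rho=\sigma^2\log_2^2n$. By Lemma 2.1,

$$\|z_I-P_{\max I}\,z_I\|^2\le\rho|I|\quad\text{for every dyadic block }I. \tag{5}$$

We first bound the jumps $D_k=\|(P_k-P_{k-1})Z_k\|^2$ by a Rademacher–Menshov decomposition. The set $\{1,\dots,k-1\}$ is a disjoint union of at most $\Lambda-1$ dyadic blocks. Hence

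$$D_k\le\Lambda\Big(\sigma^2+\sum_{I:\,\max I<k}\|(P_k-P_{k-1})z_I\|^2\Big).$$

The projectors $P_k-P_{k-1}$ with $k>\max I$ are orthogonal to one another and to $P_{\max I}$. By (5), the terms belonging to a fixed $I$ therefore sum over $k$ to at most $\rho|I|$. Also $\sum_k1/k\le\Lambda$ and $\sum_I|I|/\max I\le\Lambda^2$. Consequently

$$\sum_{k=1}^T\frac{\sigma^2+D_k}{k}\le\sigma^2\Lambda+\sigma^2\Lambda^2+\rho\Lambda^3\le3\rho\Lambda^3. \tag{6}$$

Let $W_k=P_kZ_k$. It is the orthogonal sum of $W_{k-1}+P_{k-1}z_k$ and $(P_k-P_{k-1})Z_k$, so

$$\|W_k\|^2\le\|W_{k-1}\|^2+2\langle W_{k-1},z_k\rangle+\sigma^2+D_k .$$

Since $u_k=W_{k-1}/k$, it follows that

$$\langle u_k,z_k\rangle-\tfrac12\|u_k\|^2\ge\frac{\|W_k\|^2}{2k}-\frac{k+1}{2k^2}\|W_{k-1}\|^2-\frac{\sigma^2+D_k}{2k}.$$

Now $W_0=0$, and $(k+1)/k^2\le1/(k-1)$ for $k\ge2$. Sum over $k$, and use (6) and the case $I=\{1,\dots,T\}$ of (5). This gives

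$$\frac1T\sum_k\big(\langle u_k,z_k\rangle-\tfrac12\|u_k\|^2\big)\ge\tfrac12\|z(\bar\mu)\|^2-\frac{2\rho\Lambda^3}{T}. \tag{7}$$

For admissible $\mu',\nu'$ on the grids, the saddle property in Step 2 yields

$$
\begin{aligned}
L_0(\mu_k,\nu')+\langle u_k,z_k\rangle-\tfrac12\|u_k\|^2
&\le L_0(\mu',\nu_k)+\langle u_k,z(\mu')\rangle-\tfrac12\|u_k\|^2\\
&\le\hat L(\mu',\nu_k).
\end{aligned}
$$

Average over $k$. Convexity and (7) show that $\widehat{\operatorname{gap}}(\bar\mu,\bar\nu)\le2\rho\Lambda^3/T\lesssim\delta\log^5(1/\delta)$, and (3) gives the bound on the gap.

Finally, by (5) the known number $L_0(\bar\mu,\bar\nu)+\|W_T\|^2/(2T^2)$ is within $\rho/(2T)$ of $\hat L(\bar\mu,\bar\nu)$. By (1) it approximates $V$ as claimed. □

## 3. A randomized algorithm for CQP

We now keep a separate model for each difference $f_\ell-f_{\ell-1}$ and sample only what the model misses. For $S\subset X_\ell$ define

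$$
\begin{aligned}
G_\ell^S(s,t)&=\langle P_S\Psi_\ell(s),\Psi_\ell(t)\rangle-\langle P_S\Psi_{\ell-1}(s),\Psi_{\ell-1}(t)\rangle,\\
R_\ell^S&=f_\ell-f_{\ell-1}-G_\ell^S .
\end{aligned}
$$

The model $G_\ell^S$ is uniformly bounded. By (4), it is determined by the cuts of level $\ell$ at $S$. Let $N_\ell(t)$ be the union of the supports of $\lambda_{\ell,t}$ and $\lambda_{\ell-1,t}$. It has $O(1)$ points.

Each sampled column will be added to the model, as in randomly pivoted Cholesky factorization [5]. Here, however, the pivots are drawn from the current primal measure. The following estimate holds for every sequence of pivots, so this dependence does no harm.

**LEMMA 3.1.** *Let $\ell,m\ge0$ and $t_1,t_2,\ldots\in X$. Put $S_1=X_{\min(m,\ell)}$ and $S_{i+1}=S_i\cup N_\ell(t_i)$. Then*

$$\sup_{s\in X}\ \sum_iR_\ell^{S_i}(s,t_i)^2\lesssim2^{-(\ell+m)r}.$$

*Proof.* If $m\ge\ell$, every term is zero. Let $m<\ell$, and put $Q_i=\mathrm{Id}-P_{S_i}$, $\Pi_i=Q_i-Q_{i+1}$ and $\Delta=\Psi_\ell-\Psi_{\ell-1}$. The $\Pi_i$ are mutually orthogonal projectors, and $\Pi_i=\Pi_iQ_1=Q_1\Pi_i$. Since $Q_{i+1}$ annihilates $\Psi_\ell(t_i)$ and $\Psi_{\ell-1}(t_i)$,

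$$
\begin{aligned}
R_\ell^{S_i}(s,t_i)&=\langle\Pi_i\Psi_\ell(s),\Psi_\ell(t_i)\rangle-\langle\Pi_i\Psi_{\ell-1}(s),\Psi_{\ell-1}(t_i)\rangle\\
&=\langle\Pi_i\Delta(s),Q_1\Psi_\ell(t_i)\rangle+\langle\Pi_iQ_1\Psi_{\ell-1}(s),\Delta(t_i)\rangle .
\end{aligned}
$$

By Bessel's inequality the sum of squares is at most

$$2\|\Delta(s)\|^2\sup_t\|Q_1\Psi_\ell(t)\|^2+2\|Q_1\Psi_{\ell-1}(s)\|^2\sup_t\|\Delta(t)\|^2 .$$

By (2), $\|\Delta\|^2\lesssim2^{-\ell r}$. Since $Q_1\Psi_m=0$, (2) also bounds $\|Q_1\Psi_\ell\|^2$ and $\|Q_1\Psi_{\ell-1}\|^2$ by $O(2^{-mr})$. □

The supremum in Lemma 3.1 stands outside the sum. We therefore need a regret bound of the same form. It is supplied by the Prod rule of [3], here with sampled losses as in [6].

**LEMMA 3.2.** *Let $\gamma_1,\dots,\gamma_T$ be an adapted sequence of random functions on a finite set $A$, with conditional means $\bar\gamma_k$ given the past. Suppose $\eta>0$ and $|\eta\gamma_k|\le1/2$. Let $\pi_k$ be the probability vector proportional to $\prod_{i<k}(1-\eta\gamma_i)$. Then*

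$$\mathbb E\max_{a\in A}\sum_k\big(\langle\pi_k,\bar\gamma_k\rangle-\bar\gamma_k(a)\big)\le\frac{2\log|A|}{\eta}+2\eta\,\mathbb E\max_{a\in A}\sum_k\gamma_k(a)^2 .$$

*Proof.* We use $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$. The sum over $a$ of $\prod_k(1-\eta\gamma_k(a))$ is at most $|A|\exp(-\eta\sum_k\langle\pi_k,\gamma_k\rangle)$. Comparison with a single term gives

$$\sum_k\big(\langle\pi_k,\gamma_k\rangle-\gamma_k(a)\big)\le\frac{\log|A|}\eta+\eta\sum_k\gamma_k(a)^2 .$$

Put $U(a)=\sum_k(\gamma_k-\bar\gamma_k-\eta\gamma_k^2)(a)$. The $k$th factor of $e^{\eta U(a)}$ has conditional mean at most $(1+\eta\bar\gamma_k(a))e^{-\eta\bar\gamma_k(a)}\le1$. Hence $\mathbb E\max_aU(a)\le\eta^{-1}\log|A|$. Add the two estimates and note that $\sum_k\langle\pi_k,\bar\gamma_k-\gamma_k\rangle$ has mean zero. □

In the rest of this section, $T=\lceil\delta^{-2}\rceil$, $\Lambda=\log(1/\delta)$, and $\eta=c\delta/\Lambda$ with a small constant $c$. For $0\le\ell\le J$ put

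$$v_\ell=\big(2^{-\ell r/2}/\delta\big)^{2/(2d+r)},\qquad m_\ell=\lceil\log_2v_\ell\rceil,\qquad p_\ell=\min\{\delta^2v_\ell^d,\ 2^{-2\ell r}\}.$$

For small $\delta$ we have $v_\ell\ge1$. Call level $\ell$ *modelled* if $p_\ell=\delta^2v_\ell^d$. For $0\le\ell\le J'$ put $p_\ell'=2^{-2\ell r'}$.

Add to each grid a dummy point, at which all functions vanish and $N_\ell$ is empty. Admissible measures on a grid then correspond to $K$ times probability vectors. Function values are stored and never requested twice.

**Algorithm 2:**

*Step 1.* Tabulate $g$ and $h$ at the nodes of level $J'$. For each modelled level set $S_\ell=X_{\min(m_\ell,\ell)}$ and make the cuts of level $\ell$ there. For the other levels set $S_\ell=\emptyset$. Let $\pi_1,\pi_1'$ be uniform on the two enlarged grids, and set $k=1$.

*Step 2.* Put $\mu_k=K\pi_k$ and $\nu_k=K\pi_k'$. Independently draw $s_k\sim\pi_k$, $y_k\sim\pi'_k$, and Bernoulli variables $e_\ell,e_\ell'$ with means $p_\ell,p_\ell'$. For each $\ell$ with $e_\ell=1$, make the cuts of level $\ell$ at $N_\ell(s_k)$.

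*Step 3.* Evaluating $\phi$ where needed, form

$$
\begin{aligned}
\gamma_k(s)={}&h_{J'}(s)+\sum_{\ell\le J}\Big[\int G_\ell^{S_\ell}(s,t)\,d\mu_k(t)+\frac{Ke_\ell}{p_\ell}R_\ell^{S_\ell}(s,s_k)\Big]\\
&-\sum_{\ell\le J'}\frac{Ke'_\ell}{p'_\ell}(\phi_\ell-\phi_{\ell-1})(s,y_k),\\
\gamma_k'(y)={}&-g_{J'}(y)+\sum_{\ell\le J'}\frac{Ke'_\ell}{p'_\ell}(\phi_\ell-\phi_{\ell-1})(s_k,y).
\end{aligned}
$$

*Step 4.* Set $\pi_{k+1}\propto(1-\eta\gamma_k)\pi_k$ and $\pi'_{k+1}\propto(1-\eta\gamma'_k)\pi'_k$. For each modelled level with $e_\ell=1$, add $N_\ell(s_k)$ to $S_\ell$.

*Step 5.* If $k<T$, increase $k$ and go to Step 2. Otherwise output the averages $\bar\mu,\bar\nu$, with the dummy points removed.

**THEOREM 3.3.** *Under Condition H, the output of Algorithm 2 has expected gap $O(\delta\Lambda^2)$. In expectation the algorithm uses $O(\delta^{-\alpha_{\rm ran}}\Lambda)$ values of $f$ and $O(\delta^{-\beta_{\rm ran}}\Lambda)$ values of the other data.*

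*Proof.* After taking conditional means, the sums over levels telescope. Thus $\bar\gamma_k$ and $-\bar\gamma_k'$ are the gradients of $\hat L$ in $\mu$ and in $\nu$ at $(\mu_k,\nu_k)$.

Each of $\gamma_k,\gamma_k'$ is a sum of $O(\Lambda)$ terms. We claim that every such term $w_k$ satisfies

$$|w_k|\lesssim\delta^{-1},\qquad \mathbb E\max_a\sum_kw_k(a)^2\lesssim T. \tag{8}$$

This is clear for the bounded terms coming from $g$, $h$ and $G_\ell^{S_\ell}$.

For the residual term of a modelled level, apply Lemma 3.1 to the steps with $e_\ell=1$. Since $(2^\ell v_\ell)^{-r}=\delta^2v_\ell^{2d}$, on every run

$$\max_a\sum_kw_k(a)^2\lesssim\frac{2^{-(\ell+m_\ell)r}}{p_\ell^2}\le\frac{\delta^2v_\ell^{2d}}{\delta^4v_\ell^{2d}}=\delta^{-2}.$$

This gives both parts of (8).

At any other level $R_\ell^{S_\ell}=f_\ell-f_{\ell-1}$, so $|w_k|\lesssim2^{\ell r}e_\ell\lesssim\delta^{-1}$. Since $\mathbb Ee_\ell=2^{-2\ell r}$, (8) follows. The terms containing $\phi$ are handled in the same way.

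By (8), the requirement $|\eta\gamma_k|,|\eta\gamma'_k|\le1/2$ holds for small $c$. By Cauchy–Schwarz, $\mathbb E\max_a\sum_k\gamma_k(a)^2\lesssim\Lambda^2T$, and likewise for $\gamma_k'$. The grids have size polynomial in $1/\delta$, so Lemma 3.2 bounds both expected regrets by $O(\delta\Lambda^2T)$. By convexity,

$$\hat L(\bar\mu,\nu')-\hat L(\mu',\bar\nu)\le\frac1T\sum_k\Big(\int\bar\gamma_k\,d(\mu_k-\mu')+\int\bar\gamma_k'\,d(\nu_k-\nu')\Big).$$

The right side is at most $K/T$ times the sum of the regrets. With (3), this proves the bound on the gap.

For the cost, put $u=2^\ell$. The expected number of values of $f$ used at level $\ell$, including Step 1, is at most a constant times

$$u^dp_\ell\delta^{-2}=\min\Big\{u^d\big(u^{-r/2}/\delta\big)^{2d/(2d+r)},\ u^{d-2r}\delta^{-2}\Big\}.$$

The first expression increases with $u$. The two agree at $u=\delta^{-2(r+d)/(r(2r+3d))}$, where their value is $\delta^{-2d(2r+d)/(r(2r+3d))}$. The second is monotone in $u$ and is $O(\delta^{-d/r})$ at $u=2^J$. Each level therefore costs $O(\delta^{-\alpha_{\rm ran}})$.

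For $\phi$, a sample at level $\ell$ costs $O(u^D)$, and only $O(u^{d+d'})$ different values can be requested. The expected cost is thus $O(\min\{u^{d+d'},u^{D-2r'}\delta^{-2}\})$. These expressions agree at $u=\delta^{-2/(2r'+\min(d,d'))}$, and the second is $O(\delta^{-D/r'})$ at $u=2^{J'}$. The same reasoning gives $O(\delta^{-\beta_{\rm ran}})$ per level. Tabulating $g$ and $h$ costs $O(\delta^{-D/r'})$. □

## 4. Lower bounds for CQP

We use smooth nonnegative bumps with disjoint supports. On a cube of dimension $d$, a family of $n$ bumps of fixed height can be chosen with derivatives of order $i$ bounded by $O(n^{i/d})$. A linear combination of products of such bumps, all of width $\gtrsim1/u$, has $C^r$ norm at most $O(u^r)$ times its largest coefficient.

Let $m$ be a large integer, and put

$$a=m^{-1-r/d},\qquad n=\lfloor m^{1+d/r}\rfloor .$$

Take families $\chi_1,\dots,\chi_m$ and $\omega_1,\dots,\omega_n$ of bumps of height 3, in the interiors of the two halves of $X$. Let $Z$ be an $n\times m$ matrix with entries in $[-1,1]$, rows $z_i$ and row means $\bar z_i$. Let $\tau\le1$ be such that $\tau_i:=\tau-\|z_i\|^2/m\ge0$ for all $i$. Put $\Gamma_{ii}=\tau$ and $\Gamma_{ik}=\langle z_i,z_k\rangle/m$ for $i\ne k$. With $w=1-a\sum_j\chi_j$, define

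$$
\begin{aligned}
f_Z(s,t)={}&w(s)w(t)+am\sum_j\chi_j(s)\chi_j(t)+a\sum_{i,k}\Gamma_{ik}\,\omega_i(s)\omega_k(t)\\
&+a\sum_{i,j}z_{ij}\big(\omega_i(s)\chi_j(t)+\chi_j(s)\omega_i(t)\big).
\end{aligned}
$$

For a signed measure $\mu$, put $x_j=\int\chi_j\,d\mu$ and $y_i=\int\omega_i\,d\mu$. Its energy is

$$E_Z(\mu)=\Big(\mu(X)-a\sum_jx_j\Big)^2+am\big\|x+Z^{\mathsf T}y/m\big\|^2+a\sum_i\tau_iy_i^2, \tag{9}$$

so $f_Z$ is positive semi-definite. Since $am\cdot m^{r/d}=1$ and $an^{r/d}\le1$, the kernel $c_0f_Z$ lies in the unit ball of $C^r$ for a constant $c_0>0$. For known $\tau$, one value of $f_Z$ depends on at most one entry of $Z$ or one inner product of two distinct rows.

Given $\zeta>0$, call $Z$ *flat* if $\bar z_i\ge-\zeta/30$ for all $i$. Call it *planted at $i^*$* if this holds for all $i\ne i^*$, while $\bar z_{i^*}\le-\zeta$ and $\tau_{i^*}+4a\le\zeta/5$.

**LEMMA 4.1.** *Consider EP for $c_0f_Z$, and let $\varepsilon\le c_0a\zeta/2$. An $\varepsilon$-approximation of the minimal energy distinguishes flat from planted matrices. If $Z$ is planted at $i^*$, every $\varepsilon$-minimizer has $y_{i^*}>1/2$. Every probability measure has $y_i>1/2$ for at most six indices.*

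*Proof.* For a probability measure, $\sum_iy_i\le3$. This proves the last statement. Put $\Phi=(E_Z-1+a)/a$, and let $\mathbf 1$ be the vector of ones. Completing the square in (9) gives

$$\Phi(\mu)=m\big\|x+Z^{\mathsf T}y/m-\mathbf 1/m\big\|^2+2\sum_i\bar z_iy_i+\sum_i\tau_iy_i^2+a\Big(\sum_jx_j\Big)^2 .$$

In particular $\Phi\ge2\sum_i\bar z_iy_i$. For flat $Z$ this is at least $-\zeta/5$.

For planted $Z$, put mass $1/3$ at the peak of $\omega_{i^*}$ and mass $(1-z_{i^*j})/(3m)$ at the peak of each $\chi_j$. Put the remaining mass where all bumps vanish. The first term of $\Phi$ is then zero, so

$$\min\Phi\le2\bar z_{i^*}+\tau_{i^*}+4a\le2\bar z_{i^*}+\zeta/5\le-9\zeta/5 .$$

Accuracy $\zeta/2$ in $\Phi$ therefore separates the two cases. Moreover, an $\varepsilon$-minimizer satisfies

$$2\bar z_{i^*}y_{i^*}-\zeta/5\le2\bar z_{i^*}+\zeta/5+\zeta/2 .$$

Thus $2|\bar z_{i^*}|(1-y_{i^*})\le0.9\,\zeta$, and $y_{i^*}\ge0.55$. □

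The inner products in $f_Z$ are needed for semi-definiteness, and each depends on two entire rows. We next show that, up to a logarithm, they reveal no more about a row mean than single entries do. The change of measure follows the pattern of bandit lower bounds [2].

Let $\mathbb P_0$ be the law of an $N\times m$ matrix $\Xi$ with independent standard normal entries and rows $\xi_i$. Let $\mathbb P_i$ be the law obtained by adding $\theta>0$ to every entry of row $i$. Put $U=N+m\ge3$.

**LEMMA 4.2.** *Suppose a randomized procedure makes at most $Q$ adaptive queries, each for an entry of $\Xi$ or an inner product of two distinct rows. Let $\operatorname{TV}_i$ be the total variation distance between the laws of its output under $\mathbb P_0$ and $\mathbb P_i$. Then*

$$\frac1N\sum_{i=1}^N\operatorname{TV}_i\le3\theta\sqrt{\frac{Q\log U}{N}}+\frac\theta U .$$

*Proof.* Consider the list consisting of the $m$ coordinate vectors and the $N$ rows. We claim that, with $\mathbb P_0$-probability at least $1-2U^{-3}$, for every $q$ the projector $\Pi$ onto the span of any $q$ members of the list satisfies

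$$\|\Pi\mathbf 1\|^2\le17\,q\log U. \tag{10}$$

Fix $q_1$ coordinate vectors and $q_2$ rows, with $q=q_1+q_2$. The inequality is trivial if $q\ge m$ or $q_2=0$. Otherwise $\|\Pi\mathbf 1\|^2=q_1+W$, where $W$ is the squared length of the projection of the vector of ones in $\mathbb R^{m-q_1}$ onto a uniformly random subspace of dimension $q_2$. By [7, Lemma 2.2],

$$\Pr(W\ge tq_2)\le\exp\big(\tfrac{q_2}2(1-t+\log t)\big)\qquad(t>1).$$

For $t\ge6$ this is at most $e^{-tq_2/4}$. Taking $tq_2=16q\log U$ gives failure probability at most $U^{-4q}$. There are at most $U^q$ choices for each $q$, and the claim follows.

Now fix $i$. Condition on the random seed and on the other rows, which have the same law under $\mathbb P_0$ and $\mathbb P_i$. The queries involving row $i$ are adaptively chosen linear measurements of $\xi_i$ along members of the list. Let $n_i$ be their number and $\Pi_i$ the projector onto their span.

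Orthonormalize the directions in the order in which they are queried. Given the past, the measurement along a new unit direction $v$ is $N(0,1)$ under $\mathbb P_0$ and $N(\theta\langle\mathbf 1,v\rangle,1)$ under $\mathbb P_i$. By the chain rule and (10), the relative entropy of the output laws is at most

$$\frac{\theta^2}2\mathbb E_0\|\Pi_i\mathbf 1\|^2\le\frac{\theta^2}2\big(17\log U\cdot\mathbb E_0n_i+2U^{-2}\big).$$

Each query involves at most two rows, so $\sum_in_i\le2Q$. Pinsker's and Jensen's inequalities finish the proof. □

**THEOREM 4.3.** *For both tasks in Theorem 1.1 and all small $\varepsilon$, deterministic algorithms need $\gtrsim\varepsilon^{-\alpha_{\rm det}}$ evaluations. Randomized algorithms need $\gtrsim\varepsilon^{-\alpha_{\rm ran}}/\log^2(1/\varepsilon)$ evaluations.*

*Proof.* For deterministic algorithms take $\zeta=1/40$ and $\tau=1/400$. Choose $m$ as large as Lemma 4.1 permits, so that $\varepsilon\asymp m^{-1-r/d}$. Run the algorithm on $Z=0$, and suppose it makes fewer than $nm/4$ evaluations.

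More than $n/2$ rows then have at least $m/2$ untouched entries. Choose such a row $i^*$. If the output is a measure, choose the row so that also $y_{i^*}\le1/2$. Change its untouched entries to $-1/20$. The matrix $\Gamma$ and all the answers stay the same, but for large $m$ the new matrix is planted at $i^*$. This contradicts Lemma 4.1. Hence the cost is at least $nm/4\asymp m^{2+d/r}\asymp\varepsilon^{-\alpha_{\rm det}}$.

For randomized algorithms take $N=n$ and

$$\vartheta=4\sqrt{(\log n)/m},\qquad\theta=31\vartheta,\qquad B=5\sqrt{\log n}. \tag{11}$$

Put $Z=-\Xi/B$, $\tau=(1+2\vartheta)/B^2$ and $\zeta=30\vartheta/B=24/\sqrt m$. Again choose $m$ as large as Lemma 4.1 permits, so that $\varepsilon\asymp m^{-3/2-r/d}$.

Under each of $\mathbb P_0,\dots,\mathbb P_n$, Gaussian and chi-square tail bounds show that the following hold with probability $1-o(1)$:

- all entries have absolute value at most $B$;
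- all row means are within $\vartheta$ of their expectations;
- $\big|\|\xi_i\|^2/m-1\big|\le2\vartheta$ for all $i$.

For the last property, note that the shift by $\theta$ changes $\|\xi_i\|^2/m$ by only $O(\vartheta^2)$. On this event $0\le\tau_i\le4\vartheta/B^2\le\zeta/10$, and for large $m$ also $4a\le\zeta/10$. So $Z$ is flat under $\mathbb P_0$ and planted at $i$ under $\mathbb P_i$.

An algorithm of cost $Q$ can be simulated with $Q$ queries to $\Xi$. Off the event above, we stop it after $Q$ queries and allow any output. If $Q\le c\,nm/\log^2n$ with $c$ small, Lemma 4.2 bounds the average of $\operatorname{TV}_i$ by $1/10$.

By Lemma 4.1, an algorithm for the value would give $\operatorname{TV}_i\ge1/3-o(1)$ for every $i$. An algorithm for a minimizer would list at most six indices, including the planted one with probability at least $2/3-o(1)$. Averaged over the planted index, however, this probability is at most $6/n+1/10$. Both cases are impossible. Therefore

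$$Q\gtrsim\frac{m^{2+d/r}}{\log^2m}\asymp\frac{\varepsilon^{-2d(2r+d)/(r(2r+3d))}}{\log^2(1/\varepsilon)}.$$

It remains to prove $Q\gtrsim\varepsilon^{-d/r}$. Take $p$ bumps $\omega_i$ of height 1 and the kernels $c_0w_i(s)w_i(t)$, where $w_i=1-p^{-r/d}\omega_i$ and $c_0$ is a small constant. Let $\varepsilon$ be a small multiple of $p^{-r/d}$. Then an $\varepsilon$-minimizer has more than half its mass on the support of $\omega_i$, and the minimal energy is below $c_0-2\varepsilon$. The algorithm behaves as on the constant kernel $c_0$ until it touches the $i$th bump. For uniformly random $i$ this happens with probability at most $2Q/p$. Hence both tasks require $Q\gtrsim p$. □

**THEOREM 4.4.** *Under Condition H, even with $f=0$, finding an $\varepsilon$-solution of CQP for small $\varepsilon$ requires $\gtrsim\varepsilon^{-\beta_{\rm det}}$ evaluations deterministically and $\gtrsim\varepsilon^{-\beta_{\rm ran}}/\log^2(1/\varepsilon)$ evaluations with randomization.*

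*Proof.* When $f=0$, replacing $L(\mu,\nu)$ by its negative and exchanging the roles of the two measures preserves Condition H and the gap. So we may assume $d\ge d'$.

Let $u$ be a large integer. Consider a system $Ax\ge b$ with at most $u^{d'}$ rows and $u^d$ columns and all entries in $[-1,1]$. Suppose $b$ is known and some probability vector solves the system. With bumps $\omega_i$ on $X$ and $\chi_j$ on $Y$ of height 1, put

$$h=0,\qquad\phi(s,y)=cu^{-r'}\sum_{i,j}A_{ji}\,\omega_i(s)\chi_j(y),\qquad g=cu^{-r'}\sum_jb_j\chi_j .$$

For small $c$, Condition H holds with $\nu^*=0$. Each evaluation depends on at most one entry of $A$. By (1), an $\varepsilon$-solution yields a vector $x\ge0$ with $\sum_i x_i\le K$ and $Ax\ge b-\eta\mathbf 1$, where $\eta=\varepsilon u^{r'}/c$.

(i) *The deterministic bound.* Use the full size, $b=\frac34\mathbf 1$ and $\eta=1/4$. Put $q=\lfloor u^d/(16K)\rfloor$. In each row, answer 0 to the first $q$ distinct queries and 1 to the later ones. At any time, filling the unread entries with ones gives a feasible system.

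Suppose the algorithm stops after fewer than $qu^{d'}$ queries. Then some row has received only zeros. Let $C$ consist of $4q$ columns with the smallest $x_i$, so that $\sum_{i\in C}x_i\le1/4$. Complete that row by zeros outside $C$, and set every other unread entry of $A$ to 1. The uniform vector on $C$ is feasible, but $x$ violates that row by at least $1/2$. Hence $\gtrsim u^{d+d'}$ queries are needed, with $\varepsilon\asymp u^{-r'}$.

(ii) *The first randomized term.* Use the single inequality $x_{i^*}\ge1$ with $i^*$ uniformly random, and $\eta=1/4$. At most $2K$ coordinates of the output exceed $1/2$. With $Q$ queries the success probability is thus at most $(Q+2K)/u^d$. This gives the exponent $D/r'$ and settles the case $d'=0$.

(iii) *The second randomized term.* Let $d'\ge1$. Choose a power of two $m$ with $u^{d'}/80<m\le u^{d'}/40$. Put $N=\lfloor u^d/m\rfloor\ge40$ and $n=mN$, and use the parameters (11).

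For $k=1,\dots,m$, independently choose a uniform index $i_k\le N$ and a matrix $\Xi^k$ with law $\mathbb P_{i_k}$. The variables are $x_{ki}$, with group sums $\tilde x_k=\sum_ix_{ki}$. Let $H$ be a Hadamard matrix of order $m$, and impose the $3m$ inequalities expressing

$$H(\tilde x-\mathbf 1/m)=0,\qquad B^{-1}\sum_{k,i}\xi^k_{ij}x_{ki}\ge30\vartheta/B\quad(j\le m).$$

With probability $1-o(1)$, all entries are bounded by $B$, all row means are within $\vartheta$ of their expectations, and $m^{-1}\sum_k\xi^k_{i_kj}\ge30\vartheta$ for all $j$. The uniform vector on the pairs $(k,i_k)$ is then feasible.

Take $\eta=1/(8\sqrt m)$, so that $\varepsilon\asymp u^{-r'-d'/2}$ and $B\eta\le\vartheta$. The Hadamard constraints give $\|\tilde x-\mathbf 1/m\|_2\le\eta$, and hence $\|\tilde x-\mathbf 1/m\|_1\le1/8$. Averaging the other constraints over $j$ gives

$$29\vartheta\le31\vartheta\sum_kx_{ki_k}+\tfrac98\vartheta,$$

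so $\sum_kx_{ki_k}\ge7/8$. Consequently, if we choose $k$ uniformly and then $i$ with probability proportional to $x_{ki}$ (arbitrarily if $\tilde x_k=0$), we obtain $i=i_k$ with probability at least $3/4$.

Given one matrix with a uniformly random shifted row, place it in a uniformly random group and simulate the other groups. An algorithm of cost $Q$ makes on average at most $Q/m$ queries to that group. Stop it if it exceeds $20Q/m$ such queries. The resulting procedure finds the shifted row with probability at least

$$\tfrac34\big(\tfrac23-o(1)\big)-\tfrac1{20}\ge0.4 .$$

This probability is at most $1/N$ plus the average of $\operatorname{TV}_i$. Lemma 4.2 now gives $Q\gtrsim m^2N/\log^2n\asymp u^{d+d'}/\log^2u$, as required. □

*Proof of Theorems 1.1 and 1.2.* The upper bounds in Theorem 1.2 follow from Theorems 2.2 and 3.3, with $\delta=c\varepsilon/\log^5(1/\varepsilon)$. In the randomized case we stop the algorithm if it exceeds 20 times the bound on its expected cost. Markov's inequality, applied to the cost and to the gap, leaves success probability at least $0.9$.

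Given an instance of EP with minimal energy $E^*\le1$, take $h=0$ and $\phi=g=1$. A minimizing probability measure and a multiplier of mass $E^*$ form a saddle point, because $\frac12t^2E^*+(1-t)E^*\ge\frac12E^*$ for every mass $t\ge0$. So Condition H holds and $V=E^*/2$. By (1), normalizing the primal part of an $\varepsilon$-solution gives an $O(\varepsilon)$-minimizer of EP. The linear data are known and cost nothing.

This reduction, together with Theorems 4.3 and 4.4, proves Theorem 1.2. It also proves all of Theorem 1.1 except the randomized upper bound for the value.

For that bound, first compute a near-minimizer $\mu$. For each $\ell\le J$, estimate $\iint(f_\ell-f_{\ell-1})\,d\mu\,d\mu$ by the mean over $\lceil2^{-2\ell r}\delta^{-2}\rceil$ independent pairs drawn from $\mu\otimes\mu$. The sum of these estimates approximates $E(\mu)$ with bias $O(\delta)$ and variance $O(\delta^2\log(1/\delta))$. Level $\ell$ costs

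$$O\big(\min\{2^{2\ell d},\,2^{-2\ell r}\delta^{-2}\}\big)=O\big(\delta^{-2d/(r+d)}\big).$$

Since $(2r+d)(r+d)\ge r(2r+3d)$, we have $2d/(r+d)\le\alpha_{\rm ran}$. Chebyshev's inequality completes the proof. □

These theorems concern function evaluations. For fixed parameters, Algorithm 2 uses a number of arithmetic operations polynomial in $1/\varepsilon$, and Algorithm 1 solves polynomially many finite convex quadratic programs. We do not determine the optimal arithmetic cost or the exact logarithmic factors.
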